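# Hebbian learning with replication errors can lose and recover the principal component quadratically often

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the outcome of the averaged Oja–Adams learning rule depends on its error rate when the $n$ inputs are independent. For suitable inputs of mean zero, the learned output alternates $n^2/32-O(n)$ times between the first two principal components, up to any prescribed accuracy. With two nonzero means, it can jump $n^2/128-O(n)$ times. Neither count can exceed $n(n-1)/2$.

## 1. Introduction

A model neuron forms a weighted sum of its inputs and learns by adjusting the weights. Under Oja's rule, each weight grows with the product of its input and the output, while a forgetting term prevents saturation. The output then converges to the first principal component of the inputs (cf. [6]). Adams argued that synaptic growth is an imperfect replication, so that a fraction $E$ of each adjustment lands on neighboring synapses (cf. [1]). He asked whether a stable weight vector still emerges, and how it depends on the parameters.

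Botelho and Jamison took up this question in [2]. For a positive definite error matrix $T$ and an input correlation matrix $C$, they identified the attracting equilibria when the largest eigenvalue of $TC$ is simple. They found a sphere of equilibria when it is multiple. They concluded that the rule filters information as Oja's does, and continued their study of the equation in [3].

Rădulescu, Cox and Adams [9] examined the dependence on $E$. In their examples, with uncorrelated or positively correlated inputs, accuracy declines gradually. Rădulescu and Adams [8] found an abrupt change for two negatively correlated inputs. Rădulescu [7] found crossings and avoided crossings of the leading eigenvalues in higher dimensions, with errors spread over all synapses. A related transition, from one fitness peak to another, is known in mutation–selection models (cf. [10]).

In this paper, we ask how many transitions one input distribution can produce. We know of no earlier study of this number for Adams' rule. We consider only independent inputs, for which $C$ has at most $2n$ parameters and one might expect a number at most linear in $n$. For the averaged equation we prove the following.

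- If $n$ may be large, inputs of mean zero can be chosen so that the correlations of the output with the leading principal components approximate any continuous path of nonnegative unit vectors, on a compact interval of error rates (Theorem 3.1).
- In any prescribed interval of error rates, suitable inputs of mean zero make the output alternate $n^2/32-O(n)$ times between almost perfect correlation with the first principal component and almost perfect correlation with the second (Theorem 4.2).
- The simplicity hypothesis of [2] always holds if at most one input has nonzero mean. With two such inputs, it can fail at $n^2/128-O(n)$ error rates, and the learned weights jump at each of them (Theorem 4.3).

Both counts have the optimal order (Theorem 4.1). The lower bounds rest on a family of variance profiles whose leading eigenvalue traces a conic. We make the eigenvalue oscillate about that conic and then cross it with many nearby conics. This last idea comes from Hilbert's construction of real algebraic curves [4]. The difficulty here is to carry it out when only the variances may be chosen.

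Section 2 fixes notation. Section 3 treats the special profiles and proves the approximation theorem. Section 4 contains the upper and lower bounds, and Section 5 discusses their meaning and limitations.

## 2. Background and notation

The neuron receives independent inputs $\xi_1,\dots,\xi_n$, with $n\ge2$, and its output is $V=\omega\cdot\xi$. If the inputs have variances $d_i>0$ and means $\mu_i$, then
$$C=[\langle\xi_i\xi_j\rangle]_{ij}=D+\mu\mu^{\mathrm t},\qquad D=\operatorname{diag}(d_1,\dots,d_n).$$
Every such pair $(D,\mu)$ occurs, for instance with Gaussian inputs. The rank-one matrix used for independent inputs in [2, Section 3] corresponds to the limit $D=0$.

We call the inputs *centered* if $\mu=0$. Their principal components are then the $\xi_i$ themselves, in order of decreasing variance.

Let $A_n$, or simply $A$, have ones just above and below the diagonal and zeros elsewhere. Its eigenvalues are $2\cos(j\pi/(n+1))$, for $j=1,\dots,n$. For an error rate $0<E<1$, put $T=(1-E)I+\frac E2A$. Averaging the update $V(T\xi-V\omega)$ gives the equation of [2],
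$$\frac{d\omega}{dt}=TC\omega-(\omega\cdot C\omega)\omega. \tag{1}$$

We use the parameter $x=2(1-E)/E\in(0,\infty)$, so that $T=\frac E2(xI+A)$. For a positive semidefinite matrix $C$ of any order, set
$$S(x,C)=C^{1/2}(xI+A)C^{1/2}, \tag{2}$$
and let $\rho(x,C)$ be the largest eigenvalue of $S(x,C)$. If $C$ is nonsingular, then $\rho>0$ and $TC$ is similar to $\frac E2S$.

Singular matrices will serve only as intermediate steps. They are useful because a zero variance cuts the row of synapses:
$$S(x,D'\oplus0\oplus D'')=S(x,D')\oplus0\oplus S(x,D'').$$
Since $S$ is continuous in $(x,C)$, its simple eigenvalues and their eigenlines are continuous as well, even at singular $C$.

The first proposition is known (cf. [3,7,11]). We include its short proof.

**Proposition 2.1.** *Let $C$ be positive definite, and let $\Pi$ be the orthogonal projection onto the eigenspace of $S(x,C)$ associated with $\rho$. If $\omega$ solves (1) and $v=C^{1/2}\omega$ satisfies $\Pi v(0)\neq0$, then*
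$$v(t)\to\sqrt{E\rho/2}\;\frac{\Pi v(0)}{\|\Pi v(0)\|}.$$

**Proof.** We have $v'=\frac E2Sv-\|v\|^2v$. With $z(t)=e^{tES/2}v(0)$, the solution is
$$v(t)=z(t)\Bigl(1+2\int_0^t\|z\|^2\Bigr)^{-1/2}.$$
The statement follows from $e^{-tE\rho/2}z(t)\to\Pi v(0)$. $\square$

**Definition 2.1.** An error rate is *critical* if $\rho(x,C)$ is a multiple eigenvalue. At any other rate, almost every solution of (1) converges to one of two opposite vectors, which we call the *learned weights*.

**Proposition 2.2.** (1) *If $\mu_i\mu_j\ge0$ for all $i,j$, no error rate is critical.*

(2) *For centered inputs, $S(x,D)$ has a unique nonnegative unit eigenvector $r=r(x,D)$. It is positive and is associated with $\rho$. Both $r$ and $\rho$ are real analytic in $x$. For the positive learned weight, $r_i$ is the correlation coefficient of $V$ and $\xi_i$.*

(3) *Let $P=D^{-1}=\operatorname{diag}(p_i)$, and let $u$ be a positive multiple of $D^{1/2}r$. Then*
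$$u_{i-1}+u_{i+1}=(\rho p_i-x)u_i,\qquad u_0=u_{n+1}=0. \tag{3}$$
*For every diagonal matrix $W$,*
$$\frac{d}{d\kappa}\Big|_{\kappa=0}\rho\bigl(x,(P-\kappa W)^{-1}\bigr)=\rho\,\frac{u\cdot Wu}{u\cdot Pu}. \tag{4}$$

**Proof.** The matrix $TC$ in statement (1) and the matrix $S(x,D)$ in statement (2) are nonnegative and irreducible, so the Perron–Frobenius theorem applies (cf. [5]). Analyticity follows from simplicity. The positive learned weight is a multiple of $D^{-1/2}r$, and the correlation coefficient is $\sqrt{d_i}\,\omega_i/(\omega\cdot D\omega)^{1/2}=r_i$.

The eigenvalue equation is equivalent to $(xI+A)u=\rho Pu$, which is Eq. (3). Replacing $P$ by $P-\kappa W$, differentiating, and taking the inner product with $u$ gives Eq. (4). $\square$

We call the numbers $p_i=1/d_i$ *precisions*, and denote the standard basis vectors by $e_i$. Thus $r$ is close to $e_i$ when the output is nearly a multiple of $\xi_i$.

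## 3. A particular case: The cotangent profile

Fix $p>1$ and an integer $m\ge2$, and put $\theta=\pi/(m+1)$. We consider $m$ centered inputs with precisions
$$p_j=p-\tan\theta\,\cot(j\theta),\qquad j=1,\dots,m. \tag{5}$$
These increase strictly from $p_1=p-1$ to $p_m=p+1$. We denote their variance matrix by $H$.

### 3.1. Solving the eigenvalue equation

For $x>0$, define $\lambda=\lambda(x)>0$ and $\tau=\tau(x)$ by
$$x=\cos\theta\Bigl(\frac{p-1}{\lambda}-(p+1)\lambda\Bigr),\qquad \tau=\cos\theta\Bigl(\frac1\lambda-\lambda\Bigr). \tag{6}$$
The function $\lambda$ is continuous and strictly decreasing, and $\lambda<\min\{1,(p-1)/x\}$. In particular $\tau>0$. We also have
$$(p-1)\tau-x=2\lambda\cos\theta,\qquad (p+1)\tau-x=2\lambda^{-1}\cos\theta. \tag{7}$$

The eigenvector below is a trigonometric version of the known ground state $j\lambda^j$ of the lattice Coulomb problem.

**Proposition 3.1.** (1) *We have $\rho(x,H)=\tau(x)$, and Eq. (3) is solved by $u_j=\lambda^j\sin(j\theta)$.*

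(2) *Given a compact interval $X\subset(0,\infty)$ and $\varepsilon>0$, there is $p>1$ such that $\|r(x,H)-e_1\|<\varepsilon$ for all $x\in X$ and all $m\ge2$.*

**Proof.** (1) Clearly $u_0=u_{m+1}=0$. The addition formula and (7) give
$$\frac{u_{j-1}+u_{j+1}}{u_j}=(\lambda^{-1}+\lambda)\cos\theta-(\lambda^{-1}-\lambda)\sin\theta\cot(j\theta)=\tau p_j-x.$$
Hence $H^{-1/2}u$ is a positive eigenvector of $S(x,H)$ with eigenvalue $\tau$, and Proposition 2.2(2) applies.

(2) Since $\sin(j\theta)\le j\sin\theta$,
$$\sum_{j\ge2}\frac{r_j^2}{r_1^2}=\sum_{j\geq 2}\frac{p_ju_j^2}{p_1u_1^2}\le\frac{p+1}{p-1}\sum_{j=2}^\infty j^2\Bigl(\frac{p-1}{\min X}\Bigr)^{2j-2}.$$
The right side does not depend on $m$ or $x$, and it tends to zero as $p\to1$. $\square$

### 3.2. Prescribing the dependence on the error rate

By Proposition 2.2, the vector of correlations is continuous in $E$, nonnegative, and of unit length. The next theorem shows that, up to approximation, there is no other restriction.

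**Theorem 3.1.** *Let $K\subset(0,1)$ be a compact interval, $s\ge2$ and $\varepsilon>0$. Let $\gamma:K\to R^s$ be a continuous path of nonnegative unit vectors. For some $n$, there are $n$ centered independent inputs whose $s$ largest variances $d_{a_1}>\dots>d_{a_s}$ exceed all the others, and for which*
$$\Bigl\|r-\sum_{i=1}^s\gamma_i(E)e_{a_i}\Bigr\|<\varepsilon\quad\text{for all }E\in K.$$

**Proof.** We regard $\gamma$ as a function on the corresponding interval $X$ of values of $x$. After a small uniform change, we may assume that all $\gamma_i$ are positive. Choose $p$ by Proposition 3.1(2), with $\varepsilon/3$ in place of $\varepsilon$.

*Step 1: Choice of the perturbations.* For $h\in R^s$, the matrix $A_s+\operatorname{diag}(h)$ has a unique nonnegative unit eigenvector $f(h)$, which is continuous in $h$. Put $\gamma_0=\gamma_{s+1}=0$ and
$$h_i^*=-(\gamma_{i-1}+\gamma_{i+1})/\gamma_i.$$
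Then $f(h^*)=\gamma$.

As $m\to\infty$, the functions $\lambda$ and $\tau$ converge uniformly on $X$ to the positive functions $\lambda_\infty$ and $\tau_\infty$ given by (6) with $\cos\theta=1$. Since $\lambda_\infty$ is injective, Weierstrass' theorem provides polynomials $g_i$ for which $\tau_\infty^2g_i(\lambda_\infty^2)$ is as close to $h_i^*$ as we wish. We may therefore choose the $g_i$, and then an odd $m=2\ell+1\ge3$ with $\ell\ge\max_i\deg g_i$, so that
$$h_i=\tau^2g_i(\lambda^2)\quad\text{satisfies}\quad\|f(h)-\gamma\|<\varepsilon/3\ \text{ on }X.$$

Let $u$ be as in Proposition 3.1. The ratio $u_j^2/(u_1u_m)$ is a positive constant times $\lambda^{2(j-\ell-1)}$. Hence there are constant diagonal matrices $W_i$, whose first $\ell$ entries vanish, such that
$$u\cdot W_iu=u_1u_m\,g_i(\lambda^2). \tag{8}$$
With $P=H^{-1}$ and small $\eta>0$, set
$$D_\eta=\eta\oplus(P-\eta W_1)^{-1}\oplus\eta\oplus\cdots\oplus\eta\oplus(P-\eta W_s)^{-1}\oplus\eta.$$
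This matrix has $s$ blocks and $s+1$ separating entries.

*Step 2: The limit $\eta\to0$.* We claim that $r(x,D_\eta)$ converges, uniformly on $X$, to the vector that equals $f_i(h(x))\,r(x,H)$ on block $i$ and vanishes at the separating entries.

By compactness, it is enough to identify the limit along a sequence on which $\eta\to0$ and both $x$ and $r(x,D_\eta)$ converge. Along it, $\rho-\tau\to0$, where $\rho=\rho(x,D_\eta)$. The limit vector is a nonnegative unit eigenvector of the decoupled matrix, with eigenvalue $\tau$. It therefore vanishes at the separating entries and equals $\varphi_i\,r(x,H)$ on block $i$, for a nonnegative unit vector $\varphi\in R^s$.

Let $y^{(i)}$ be the part of $D_\eta^{1/2}r(x,D_\eta)$ in block $i$, and put $y^{(0)}=y^{(s+1)}=0$. By (3), the separating entries of this vector are
$$z_i=\frac{\eta}{\rho-\eta x}\bigl(y^{(i)}_m+y^{(i+1)}_1\bigr),\qquad i=0,\dots,s,$$
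and on block $i$ we have
$$(xI+A_m)y^{(i)}+z_{i-1}e_1+z_ie_m=\rho(P-\eta W_i)y^{(i)}.$$
Taking the inner product with $u$ and using $(xI+A_m)u=\tau Pu$, we obtain
$$\frac{\rho-\tau}{\eta}\,u\cdot Py^{(i)}=\rho\,u\cdot W_iy^{(i)}+\frac{u_1z_{i-1}+u_mz_i}{\eta}.$$

Now $y^{(i)}\to\varphi_iu/(u\cdot Pu)^{1/2}$, so the right side converges. Some $\varphi_i$ is nonzero, and thus $(\rho-\tau)/\eta$ converges to a number $\Lambda$. By (8), with $\varphi_0=\varphi_{s+1}=0$, the limiting equation is
$$\Lambda(u\cdot Pu)\varphi_i=\frac{u_1^2+u_m^2}{\tau}\varphi_i+\frac{u_1u_m}{\tau}\bigl(\varphi_{i-1}+h_i\varphi_i+\varphi_{i+1}\bigr).$$
So $\varphi$ is a nonnegative unit eigenvector of $A_s+\operatorname{diag}(h)$. This gives $\varphi=f(h)$ and proves the claim.

*Step 3: Conclusion.* Let $a_i$ be the first position of block $i$. For small $\eta$, the required inequality holds on $X$. The variances at the $a_i$ all equal $1/(p-1)$ and exceed the others. A sufficiently small further change orders them strictly and preserves the inequality. $\square$

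## 4. General case

The polynomials used in Theorem 3.1 have degree less than $n$, so they supply only linearly many oscillations. We now determine the order of the largest possible number of transitions. We begin with upper bounds, then treat centered inputs, and finally allow two nonzero means.

### 4.1. Upper bounds

These follow from standard degree counts.

**Theorem 4.1.** (1) *A positive definite matrix $C$ has at most $n(n-1)/2$ critical rates.*

(2) *For centered inputs and $\nu\in R^n$, the function $x\mapsto\nu\cdot r(x,D)$ either vanishes identically or has at most $n(n-1)/2$ zeros in $(0,\infty)$.*

**Proof.** (1) The polynomial $F(x,z)=\det(zI-S(x,C))$ has total degree $n$ and is monic in $z$. The polynomial $F(x,0)$ is a nonzero multiple of $\det(xI+A)$, which has $n$ distinct roots. Hence $F$ has no repeated factor, and its discriminant in $z$ is a nonzero polynomial in $x$ of degree at most $n(n-1)$.

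For real $x$ the roots of $F(x,\cdot)$ are real, so the discriminant is nonnegative. Its real zeros therefore have even multiplicity, and every critical rate gives one of them.

(2) Put $G(x,z)=\nu\cdot\operatorname{adj}(zI-S(x,D))\nu$, a polynomial of total degree at most $n-1$. Since $\rho$ is simple,
$$G(x,\rho(x))=F_z(x,\rho(x))\,(\nu\cdot r)^2,\qquad F_z(x,\rho(x))>0.$$
By analyticity, some irreducible factor $F_0$ of $F$ vanishes identically along $z=\rho(x)$. If $\nu\cdot r$ is not identically zero, then $F_0$ does not divide $G$. Their resultant in $z$ is thus a nonzero polynomial in $x$ of degree at most $n(n-1)$.

The resultant has the form $B_1F_0+B_2G$, with polynomials $B_1$ and $B_2$. Substituting $z=\rho(x)$ shows that each zero of $\nu\cdot r$ is at least a double zero of the resultant. $\square$

### 4.2. Centered inputs

The main step is to construct two rows of synapses whose leading eigenvalues overtake each other quadratically often.

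**Lemma 4.1.** *Let $k\ge2$, $N=(k-1)(2k-1)$ and $\varepsilon>0$. Let $X\subset(0,\infty)$ be a compact interval with nonempty interior. There are positive diagonal matrices $D_0,D_1$ of order $4k$, and points $x_0<\dots<x_N$ in $X$, such that:*

(1) *The numbers $\rho(x_i,D_1)-\rho(x_i,D_0)$ are nonzero and alternate in sign.*

(2) *$\|r(x,D_j)-e_{2k+1}\|<\varepsilon$ for $x\in X$ and $j=0,1$.*

(3) *The entries of $D_0$ and $D_1$ in position $2k+1$ are equal and exceed all their other entries.*

**Proof.** Take the profile (5) with $m=2k$, and choose $p$ by Proposition 3.1(2), with $\varepsilon/2$ in place of $\varepsilon$. Put
$$\Delta(x,z)=\bigl((p-1)z-x\bigr)\bigl((p+1)z-x\bigr),\qquad c=4\cos^2\theta.$$
By (7), $\Delta(x,\tau(x))=c$, and $\Delta$ is strictly increasing in $z$ near $z=\tau(x)$.

*Step 1: An alternating block.* Let $L$ be the variance matrix of order $2k-1$ whose precisions are $p-1$ in the odd positions and $p+1$ in the even ones. By (7), the diagonal entries of $\tau L^{-1}-xI-A$ are alternately $2\lambda\cos\theta$ and $2\lambda^{-1}\cos\theta$. Scaling the coordinates alternately by $\lambda^{-1/2}$ and $\lambda^{1/2}$ shows that this matrix is congruent to $2\cos\theta\,I-A_{2k-1}$. The latter is positive definite, because $\theta<\pi/(2k)$. Therefore
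$$\rho(x,L)<\tau(x)=\rho(x,H).$$
It follows that the largest eigenvalue of $S(x,L\oplus0\oplus H)$ is simple. For $x\in X$, it has a unit eigenvector within $\varepsilon/2$ of $e_{2k+1}$.

*Step 2: Oscillation about the conic.* Choose distinct interior points $\zeta_1,\dots,\zeta_{m-1}$ of the interval $\{\lambda(x)^2:x\in X\}$. Since $u_j^2=\lambda^{2j}\sin^2(j\theta)$, there is a constant diagonal matrix $W$ such that
$$u\cdot Wu=\lambda^2\prod_{i=1}^{m-1}(\zeta_i-\lambda^2).$$
Its first entry is positive. Pick $y_1<\dots<y_m$ in $X$ at which this function is nonzero and alternates in sign.

Let $H_\kappa=(H^{-1}-\kappa W)^{-1}$. By (4), the numbers $\rho(y_i,H_\kappa)-\tau(y_i)$ alternate in sign for small $\kappa>0$. We choose $\kappa$ small, then $\eta>0$ small, and set
$$D_0=L\oplus\eta\oplus H_\kappa,\qquad \Phi(x)=\Delta\bigl(x,\rho(x,D_0)\bigr).$$
By Step 1 and continuity, the numbers $\Phi(y_i)-c$ are nonzero and alternate in sign, and $D_0$ satisfies statement (2). The precision in position $2k+1$ is less than $p-1$, and all the others are at least $p-1$.

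Fix an open interval $Z$ about $c$ that contains none of the values $\Phi(y_i)$. The continuous function $\Phi$ crosses the whole of $Z$ on each of the $2k-1$ intervals $[y_i,y_{i+1}]$.

*Step 3: Multiplying the oscillations.* Let $U(x)$ be the positive solution of (3) for $D_0$, normalized by $U_1=1$. Write $\rho=\rho(x,D_0)$, $\alpha=(p-1)\rho-x$ and $\beta=(p+1)\rho-x$, so that $\alpha\beta=\Phi$.

The first two equations in (3) give $U_2=\alpha$ and $U_3=\Phi-1$. For $1\le l\le k-2$, we add equations $2l$ and $2l+2$, and use equation $2l+1$, to obtain
$$U_{2l-1}+2U_{2l+1}+U_{2l+3}=\beta(U_{2l}+U_{2l+2})=\Phi\,U_{2l+1}.$$
By induction,
$$U_{2l+1}=Q_l(\Phi),\qquad l=0,\dots,k-1, \tag{9}$$
where $Q_l$ is a monic polynomial of degree $l$ with constant coefficients. These identities are exact for every $\kappa$ and $\eta$.

The $k$ polynomials $Q_l^2$ have distinct degrees, so they are linearly independent on $Z$. Hence there are points $z_1<\dots<z_k$ in $Z$ for which the matrix $[Q_l(z_j)^2]$ is nonsingular. We can then choose coefficients $w_l$ such that
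$$Q=\sum_{l=0}^{k-1}w_lQ_l^2\quad\text{satisfies}\quad Q(z_j)=(-1)^j.$$

On each interval $[y_i,y_{i+1}]$, the first visits of $\Phi$ to $z_1,\dots,z_k$ occur in increasing or in decreasing order. Thus $Q\circ\Phi$ changes sign at least $k-1$ times there. Altogether it changes sign at least $(2k-1)(k-1)=N$ times. Choose $x_0<\dots<x_N$ at which its values are nonzero and alternate in sign.

Let $W'$ be the diagonal matrix with $w_l$ in position $2l+1$, for $l=0,\dots,k-1$, and zeros elsewhere. By (9), $U\cdot W'U=Q(\Phi)$. Formula (4) shows that
$$D_1=(D_0^{-1}-\kappa'W')^{-1}$$
satisfies statement (1) for all small $\kappa'>0$. Statements (2) and (3) hold for small $\kappa'$ by continuity, since $W'$ vanishes in position $2k+1$. $\square$

**Theorem 4.2.** *Let $n\ge17$, $0<\varepsilon\le1/2$, and let $K\subset(0,1)$ be a nonempty open interval. Put*
$$k=\Bigl\lfloor\frac{n-1}{8}\Bigr\rfloor,\qquad N=(k-1)(2k-1)=\frac{n^2}{32}-O(n).$$
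*There are $n$ centered independent inputs, with variances $d_a>d_b$ exceeding all the others, and error rates $E_0<\dots<E_N$ in $K$ at which $r$ is alternately within $\varepsilon$ of $e_a$ and within $\varepsilon$ of $e_b$. No choice of $n$ centered independent inputs gives more than $n(n-1)/2$ such alternations.*

**Proof.** Apply Lemma 4.1 to an interval $X$ whose error rates lie in $K$. Set
$$D=D_0\oplus\delta I_{n-8k}\oplus D_1,\qquad a=2k+1,\qquad b=n-2k+1.$$
For $\delta=0$, the largest eigenvalue of $S(x_i,D)$ is simple, and it belongs alternately to the first block and to the last. Its nonnegative unit eigenvector is accordingly within $\varepsilon$ of $e_a$ or of $e_b$. These finitely many strict inequalities persist for small $\delta>0$. They also persist after a sufficiently small increase of $d_a$, which makes $d_a>d_b$.

Conversely, since $\varepsilon\le1/2$, every alternation forces a sign change of $r_a-r_b$. The upper bound is therefore Theorem 4.1(2) with $\nu=e_a-e_b$. $\square$

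**Remark 4.1.** (1) The learned weight is a multiple of $TD^{1/2}r$, and $d_a/d_b$ may be taken arbitrarily close to 1. If $K$ lies near zero, the direction of the weight vector itself thus alternates between small neighborhoods of $e_a$ and $e_b$.

(2) The alternations survive all sufficiently small changes of the means and variances. In particular, they occur for nonnegative inputs. Indeed, a variable that is zero except on a rare event, where it takes one positive value, can have a given variance and an arbitrarily small mean.

(3) Equation (3) says that $u$ is the ground state of the discrete Schrödinger operator $-A+\rho P$, and $\rho$ increases with $x$. Hence a ground state on a path of $n$ sites can move back and forth between two sites quadratically often as the coupling constant grows.

### 4.3. Two inputs with nonzero mean

The transitions in Theorem 4.2 are continuous. By Proposition 2.2(1), a critical rate requires two means of opposite signs. We show that two are enough for quadratically many critical rates.

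Let $J$ reverse the order of the coordinates. A vector $\omega$ is *even* if $J\omega=\omega$ and *odd* if $J\omega=-\omega$.

**Theorem 4.3.** *Let $n\ge35$, and let $K\subset(0,1)$ be a nonempty open interval. Put*
$$k=\Bigl\lfloor\frac{n-3}{16}\Bigr\rfloor,\qquad N=(k-1)(2k-1)=\frac{n^2}{128}-O(n).$$
*There are $n$ independent inputs with positive variances, all of mean zero except the first and the last, that have at least $N$ critical rates in $K$. At $N$ of these rates, the learned weight is even on one side and odd on the other, and the equilibria associated with the largest eigenvalue form an ellipse.*

**Proof.** Take $D_0$, $D_1$ and the points $x_i$ from Lemma 4.1, for an interval whose error rates lie in $K$. A bar will denote reversal of the diagonal entries. Set
$$M=D_1\oplus\delta I_{n-16k-2}\oplus\overline{D_1},$$
$$D=D_0\oplus\eta\oplus M\oplus\eta\oplus\overline{D_0},\qquad \mu=\sigma(e_1-e_n).$$
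The matrix $C=D+\mu\mu^{\mathrm t}$ commutes with $J$, and so does $S(x,C)$. Let $\rho_+(x)$ and $\rho_-(x)$ be the largest eigenvalues of $S(x,C)$ on even and on odd vectors.

First take $\eta=0$ and $\delta,\sigma>0$. The middle block is then separated from the two outer blocks. The positive eigenvector of $S(x,M)$ is even, so the largest odd eigenvalue $\rho'(x)$ of that matrix is less than $\rho(x,M)$. On the outer blocks, $C$ acts as $D_0$ on even vectors and as $D_0+2\sigma^2e_1e_1^{\mathrm t}$ on odd vectors. Therefore
$$\rho_+=\max\{\rho(x,D_0),\ \rho(x,M)\},$$
$$\rho_-=\max\{\rho(x,D_0+2\sigma^2e_1e_1^{\mathrm t}),\ \rho'(x)\}.$$

By (4), $\rho(x,D_0+2\sigma^2e_1e_1^{\mathrm t})$ is strictly greater than $\rho(x,D_0)$, and it tends to that value as $\sigma\to0$. Also $\rho(x,M)\to\rho(x,D_1)$ as $\delta\to0$. For small $\delta$ and $\sigma$, it follows that $\rho_+(x_i)-\rho_-(x_i)$ has the sign of $\rho(x_i,D_1)-\rho(x_i,D_0)$. These signs alternate, and they persist for small $\eta>0$.

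Now $C$ is positive definite. Every zero of $\rho_+-\rho_-$ gives a critical rate, and there are finitely many critical rates by Theorem 4.1(1). Hence each interval $(x_{i-1},x_i)$ contains a zero at which $\rho_+-\rho_-$ changes sign. Since $C^{-1/2}$ commutes with $J$, the learned weight changes parity there.

Finally, $C^{-1}$ differs from $D^{-1}$ by a matrix of rank one. The tridiagonal matrix $\rho D^{-1}-xI-A$ has rank at least $n-1$, because its entries next to the diagonal are nonzero. Thus the kernel of $\rho C^{-1}-xI-A$ has dimension at most two. At a critical rate the dimension is exactly two, and the limits in Proposition 2.1 form an ellipse of weight vectors. $\square$

## 5. Conclusions

The stability analysis of [2] describes learning at a fixed error rate. Our results limit what can be added to it about the dependence on that rate. Even for centered independent inputs, the accuracy with which the output reproduces the principal component need not be monotone, and there need not be a single error threshold. With enough inputs, the accuracy can approximate any continuous curve with values in $[0,1]$ on a compact interval of error rates. With $n$ inputs, the largest number of alternations between the first two components has order $n^2$.

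For independent inputs whose means have one sign, the simplicity assumption in [2, Proposition 4.2] can be dropped. It cannot be dropped once two means have opposite signs, and the largest number of exceptional rates again has order $n^2$. At the jumps we construct, the new weight vector is orthogonal to the old one.

All of these statements concern the averaged equation. The examples use nearly equal leading variances and very small spectral gaps, which we have not estimated. They therefore do not show that the transitions would be visible at a moderate learning rate. The best constants in the two quadratic bounds remain open.
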